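# De Pierro's conjecture in Hadamard spaces: under-relaxed sums and products of resolvents without a common zero

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study under-relaxed geodesic sums and cyclic products of the resolvents of finitely many monotone operators which satisfy the range condition but need not have a common zero. We assume instead that some point is the barycenter of its images under the resolvents. For projections, this means that a least squares solution exists. De Pierro's conjecture, which is known to fail in $\mathbb R^3$, predicts convergence to one such point as the relaxation tends to zero. We prove that, in a proper Hadamard space, it holds for all cyclic products of resolvents if and only if the space contains no flat triangle. For projections, we prove it in every proper Hadamard space of dimension at most two. We also determine exactly where it holds for cyclic projections among nonpositively curved symmetric spaces and locally finite piecewise Euclidean Hadamard complexes, and for geodesic sums of projections among such symmetric spaces. The same criteria govern a viscosity iteration. In complete CAT($\kappa$) spaces with $\kappa<0$, strong convergence needs no local compactness when there is no common zero.

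**Keywords** Monotone operators · Inconsistent feasibility problems · De Pierro's conjecture · Viscosity iterations · CAT(0) space

**Mathematics Subject Classification** 47H05 · 47H09 · 47J25 · 53C23 · 90C25

## 1 Introduction

An Hadamard space is a complete geodesic metric space $X$ satisfying the CAT(0) comparison inequality. Many minimization and feasibility problems in such a space take the form: find $x\in X$ such that

$$0\in A_ix,\qquad i=1,\dots,N, \tag{1.1}$$

where the $A_i$ are monotone operators. Khatibzadeh and Ranjbar [16] developed the proximal point algorithm for one operator. Izuchukwu, Mebawondu, Aremu, Abass and Mewomo [15] solved (1.1) by combining viscosity steps with a geodesic sum of the resolvents $T_i=J_\lambda^{A_i}$. With weights $w_i>0$ of total mass one, their sum can be written as

$$S_\varepsilon x=(1-\varepsilon)x\oplus\varepsilon w_1T_1x\oplus\cdots\oplus\varepsilon w_NT_Nx, \tag{1.2}$$

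bracketed from the left. Their analysis assumes that (1.1) is solvable. We ask what (1.2) computes without this assumption.

The natural substitute for the solution set is

$$\Gamma=\{z\in X: Bz=z\},\qquad Bx=\operatorname*{argmin}_{y\in X}\sum_{i=1}^Nw_id^2(y,T_ix). \tag{1.3}$$

If $T_i$ is the projection onto a closed convex set $C_i$, then $\Gamma$ consists of the minimizers of $\sum_iw_id^2(\cdot,C_i)$. In an Hilbert space, $\Gamma$ is the fixed point set of every $S_\varepsilon$. In a curved space this can fail, because $\oplus$ is not associative. There, (1.2) is a succession of $N$ short steps, much like the cyclic product

$$R_\varepsilon=\big((1-\varepsilon w_N)I\oplus\varepsilon w_NT_N\big)\circ\cdots\circ\big((1-\varepsilon w_1)I\oplus\varepsilon w_1T_1\big). \tag{1.4}$$

For hyperplanes in Euclidean space, Censor, Eggermont and Gordon [9] proved that the limit cycles of (1.4) approach a least squares solution as $\varepsilon\to0$. De Pierro [12] conjectured the same for general convex sets (see the survey [10]). As in [4, 11], we take the conjecture to assert convergence to some least squares solution, not necessarily the one nearest to the starting point. Bauschke and Edwards [6] proved it for translates of regular subspaces, and Baillon, Combettes and Cominetti [4] proved it under a stability hypothesis on the solutions. Cominetti, Roshchina and Williamson [11] then disproved it with three compact convex sets in $\mathbb R^3$.

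In Hadamard spaces, inconsistent problems with two operators are treated in [1, 5, 19]. Bačák [3] proved convergence of cyclic proximal steps in locally compact spaces, under a Lipschitz condition and with square summable step sizes. Lytchak and Petrunin [18] showed that unrelaxed cyclic projections need not even be asymptotically regular.

Let $U_\varepsilon$ denote either $R_\varepsilon$ or $S_\varepsilon$, with $0<\varepsilon\le\frac12$, and suppose that $\Gamma\ne\emptyset$. We consider three properties. All limits are in the metric of $X$.

**(P1)** $U_\varepsilon$ has a fixed point for all small $\varepsilon$, and for each $x\in X$ there is $z\in\Gamma$ such that
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}d(U_\varepsilon^nx,z)=0.$$

**(P2)** If $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$, then every sequence $x_{n+1}=U_{\varepsilon_n}x_n$ converges to a point of $\Gamma$.

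**(P3)** If $h:X\to X$ is a contraction, $\alpha_n\in(0,1)$, $\varepsilon_n\to0$, $\alpha_n/\varepsilon_n\to0$ and $\sum\alpha_n=\infty$, then every sequence
$$x_{n+1}=\alpha_nh(x_n)\oplus(1-\alpha_n)U_{\varepsilon_n}x_n \tag{1.5}$$
converges to the unique point $\bar z=P_\Gamma h(\bar z)$.

For cyclic projections in $\mathbb R^n$, (P1) is De Pierro's conjecture and (P2) is its version with diminishing relaxation. Property (P3) concerns the basic viscosity step of [15].

In this paper we show how the geometry of $X$ decides these properties. Our criteria are listed below. When a criterion is met, all three properties hold for every family with $\Gamma\neq\emptyset$. Otherwise a single family violates all three.

| Class of Hadamard spaces | Mappings | Scheme | Necessary and sufficient condition |
|---|---|---|---|
| Proper spaces | resolvents | $R_\varepsilon$ | no flat triangle |
| Locally finite piecewise Euclidean complexes | projections | $R_\varepsilon$ | dimension at most two |
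| Symmetric spaces | projections | $R_\varepsilon$ | rank one, or $\mathbb R^2$ |
| Symmetric spaces | projections | $S_\varepsilon$ | rank one, or Euclidean |

The positive results require no regularity of the operators and no square summability of the steps. The passage from stability to convergence follows the strategy of [4], and the main work is to derive stability from geometry. The counterexamples adapt the idea of alternating heights from [11].

## 2 Preliminaries

Throughout, $X$ is an Hadamard space. We write $(1-t)x\oplus ty$ for the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$, and $\angle$ for the Alexandrov angle.

**Definition 2.1** The space $X$ is *proper* if its closed balls are compact. The *dimension* of a proper space is its covering dimension. A *flat triangle* is a subset isometric to a solid nondegenerate Euclidean triangle.

**Lemma 2.2** [2, 7, 8] *The following hold for all points of $X$ and $t\in[0,1]$.*

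(i) $d((1-t)x\oplus ty,(1-t)x'\oplus ty')\le(1-t)d(x,x')+t\,d(y,y')$.

(ii) $d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y)$.

(iii) $d^2(a,c)+d^2(b,e)\le d^2(a,b)+d^2(b,c)+d^2(c,e)+d^2(e,a)$.

(iv) *For $p,q\ne m$, the initial derivative of $d(\cdot,p)$ along the unit speed geodesic $[m,q]$ is $-\cos\angle_m(p,q)$. If this angle is $\pi$, then $m\in[p,q]$.*

(v) *The projection $P_C$ onto a nonempty closed convex set is nonexpansive, and $d^2(x,q)\ge d^2(x,P_Cx)+d^2(P_Cx,q)$ for $q\in C$. A point $c\in C\setminus\{x\}$ equals $P_Cx$ if and only if $\angle_c(x,q)\ge\pi/2$ for all $q\in C\setminus\{c\}$.*

**Lemma 2.3** [21] *The function $\sum_iw_id^2(\cdot,c_i)$ has a unique minimizer $b$, called the barycenter, and*
$$\sum_iw_id^2(y,c_i)\ge\sum_iw_id^2(b,c_i)+d^2(y,b)\qquad\forall y\in X.$$
*If $b'$ is the barycenter of points $c_i'$, then $d(b,b')\le\sum_iw_id(c_i,c_i')$.*

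**Lemma 2.4** [17] *The fixed point set of a nonexpansive self-mapping of a closed convex set $K\subset X$ is closed and convex. It is nonempty if $K$ is nonempty and bounded.*

Thus $B$ is nonexpansive when the $T_i$ are, and $\Gamma$ is closed and convex.

**Lemma 2.5** [8, II.2.9 and II.2.11] *If one angle of a geodesic triangle equals its comparison angle, then the convex hull of the triangle is isometric to that of its comparison triangle. If all four angles of a geodesic quadrilateral are at least $\pi/2$, then its convex hull is a Euclidean rectangle.*

**Lemma 2.6** (Helly's theorem, [14]) *Let $X$ be proper and of dimension at most two. If every three of four closed convex sets have a common point, then all four do.*

**Remark 2.7** We use two facts about monotone operators from [16]. If $A$ is monotone and satisfies the range condition, then $J_\lambda^A:X\to X$ is nonexpansive. If $f$ is proper, convex and lower semicontinuous, then $\partial f$ is such an operator, and $Jx=J_\lambda^{\partial f}x$ minimizes $2\lambda f+d^2(x,\cdot)$. In this case (see [2])
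$$2\lambda f(y)+d^2(x,y)\ge2\lambda f(Jx)+d^2(x,Jx)+d^2(y,Jx)\qquad\forall y\in X. \tag{2.1}$$
We write $f^\lambda(x)=f(Jx)+\frac1{2\lambda}d^2(x,Jx)$. The indicator function of $C$ gives $J=P_C$.

**Remark 2.8** Both schemes have the form $U_\varepsilon x=u_N$, where
$$u_0=x,\qquad u_i=(1-t_i)u_{i-1}\oplus t_iT_ie_i. \tag{2.2}$$
For $R_\varepsilon$ we have $e_i=u_{i-1}$ and $t_i=\varepsilon w_i$. For $S_\varepsilon$ we have
$$e_i=x,\qquad t_i=\frac{\varepsilon w_i}{1-\varepsilon+\varepsilon(w_1+\dots+w_i)}.$$
Compare the points $u_i,u_i'$ produced from $x,x'$. For nonexpansive $T_i$, Lemma 2.2(i) gives $d(u_i,u_i')\le d(x,x')$ by induction, so $U_\varepsilon$ is nonexpansive. If this inequality is strict for $i=1$, then it is strict for $i=N$.

## 3 Main results

In this section $T_1,\dots,T_N:X\to X$ are nonexpansive. Put

$$G(x,y)=\sum_iw_i\big[d^2(x,y)+d^2(x,T_ix)-d^2(T_ix,y)\big],$$

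$$q_i(x,y)=2d^2(x,y)+d^2(x,T_ix)+d^2(y,T_iy)-d^2(T_ix,y)-d^2(T_iy,x).$$

The function $G$ is Lipschitz on bounded sets.

**Lemma 3.1**

(i) $q_i(x,y)\ge d^2(x,y)-d^2(T_ix,T_iy)\ge0$ *and* $G(x,y)+G(y,x)=\sum_iw_iq_i(x,y)$.

(ii) *For $z\in\Gamma$ and $x\in X$,*
$$G(z,x)\le0,\qquad G(x,z)\ge\sum_iw_iq_i(x,z),\qquad G(x,z)\ge d^2(x,Bx).$$
*In particular, $G$ vanishes on $\Gamma\times\Gamma$.*

(iii) *For every bounded set there is $M$ such that, for $x,y$ in that set, $d(u_i,x)\le M\varepsilon$ for all $i$ and*
$$d^2(U_\varepsilon x,y)\le d^2(x,y)-\varepsilon G(x,y)+M\varepsilon^2. \tag{3.1}$$

*Proof* Part (i) follows from Lemma 2.2(iii) for $x,y,T_iy,T_ix$.

The first inequality in (ii) is Lemma 2.3, and the second then follows from (i). For the third, let $b=Bx$. Lemma 2.2(iii) and nonexpansivity give
$$d^2(z,T_ix)+d^2(b,T_iz)\le d^2(z,b)+d^2(b,T_ix)+d^2(x,z)+d^2(z,T_iz).$$
Average over $i$ and apply Lemma 2.3, first at $z=Bz$ and then at $b$. We obtain
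$$\sum_iw_id^2(z,T_ix)\le d^2(x,z)+\sum_iw_id^2(b,T_ix)\le d^2(x,z)+\sum_iw_id^2(x,T_ix)-d^2(x,b),$$
which is the assertion.

For (iii), all points in (2.2) stay in a bounded set and $t_i=\varepsilon w_i+O(\varepsilon^2)$. Hence $d(u_i,x)=O(\varepsilon)$. By Lemma 2.2(ii),
$$d^2(u_i,y)\le d^2(u_{i-1},y)-t_i\big[d^2(u_{i-1},y)+d^2(u_{i-1},T_ie_i)-d^2(T_ie_i,y)\big]+O(\varepsilon^2).$$
Replacing $u_{i-1}$ and $e_i$ by $x$ changes the bracket by $O(\varepsilon)$. Summation gives (3.1). □

**Lemma 3.2** *If $T_i=J_\lambda^{\partial f_i}$ for all $i$, then $\Gamma$ is the set of minimizers of $\Phi=\sum_iw_if_i^\lambda$.*

*Proof* Lemma 2.3 gives $\Phi(Bz)\le\Phi(z)-\frac1{2\lambda}d^2(z,Bz)$, so minimizers belong to $\Gamma$. Conversely, (2.1) at $z$ with $y=T_ix$, combined with Lemma 2.2(iii), gives
$$2\lambda f_i^\lambda(x)\ge2\lambda f_i(T_iz)+d^2(x,T_iz)-d^2(x,z).$$
If $z\in\Gamma$, averaging and Lemma 2.3 yield $\Phi(x)\ge\Phi(z)$. □

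The next lemma is a product formula of Lie–Trotter type (compare [20] for gradient flows).

**Lemma 3.3** *For $x\in X$ and $t\ge0$, the limit $x(t)=\lim_{\varepsilon\to0}U_\varepsilon^{\lfloor t/\varepsilon\rfloor}x$ exists and is the same for both schemes. For $z\in\Gamma$,*
$$d^2(x(t),z)+\int_0^tG(x(s),z)\,ds\le d^2(x,z). \tag{3.2}$$

*Proof* By nonexpansivity, consecutive iterates are at distance at most $d(x,U_\varepsilon x)=O(\varepsilon)$. So the iterates with $n\varepsilon\le t$ lie in a bounded set independent of $\varepsilon$.

Let $t>0$, take an integer $k\ge t$, and put $\eta=t/k$. For $\varepsilon,\delta\le\eta^2$, let $a_j=U_\varepsilon^{\lfloor j\eta/\varepsilon\rfloor}x$, and define $b_j$ likewise with parameter $\delta$ and either scheme. Summing (3.1) over one block gives, uniformly for bounded $y$,
$$d^2(a_{j+1},y)\le d^2(a_j,y)-\eta G(a_j,y)+O(\eta^2).$$
The same holds for $b_j$. Use the first inequality with $y=b_{j+1}$ and the second with $y=a_j$. Then
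$$d^2(a_{j+1},b_{j+1})\le d^2(a_j,b_j)-\eta\big[G(a_j,b_j)+G(b_j,a_j)\big]+O(\eta^2).$$
The bracket is nonnegative, so $d^2(a_k,b_k)=O(1/k)$. Completeness gives the first assertion. Summing (3.1) with $y=z$ and using dominated convergence gives (3.2). □

**Definition 3.4** A point $z\in\Gamma$ is *stable* if every ball centered at $z$ contains a nonempty closed convex set $K$ such that $U_\varepsilon K\subset K$ for all sufficiently small $\varepsilon$. The family satisfies *condition (C)* if every bounded sequence $\{x_n\}$ with $G(x_n,z)\to0$ for some $z\in\Gamma$ has a convergent subsequence.

The stable points form a closed set. Condition (C) is automatic in proper spaces, and the limit of the subsequence belongs to $\Gamma$ by Lemma 3.1(ii).

**Lemma 3.5** *Every point of $\Gamma$ is stable if the $T_i$ have a common fixed point, or if (C) holds and $\Gamma$ is a singleton.*

*Proof* If $p$ is a common fixed point and $z\in\Gamma$, then $0\ge G(z,p)\ge\sum_iw_id^2(z,T_iz)$. Hence $K=\{z\}$ is invariant.

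Now let $\Gamma=\{z\}$ and $\delta>0$. By (C), $G(\cdot,z)$ has a positive lower bound on $\{x:\delta/2\le d(x,z)\le\delta\}$. For small $\varepsilon$, (3.1) shows that $U_\varepsilon$ does not increase the distance from $z$ on this set. Points nearer to $z$ move by at most $M\varepsilon\le\delta/2$. So the closed ball of radius $\delta$ about $z$ is invariant. □

The following two lemmas contain the geometry. The first uses the equality case of the quadrilateral inequality (compare [7]).

**Lemma 3.6** *Suppose that $X$ has no flat triangle, $\ell=d(x,z)>0$ and $G(x,z)=G(z,x)=0$. Then there are real numbers $a_i$ with $\sum_iw_ia_i=0$, and unit speed geodesics $\gamma_i$ with $\gamma_i(0)=z$ and $\gamma_i(\ell)=x$, such that*
$$T_i\gamma_i(s)=\gamma_i(s+a_i),\qquad0\le s\le\ell.$$

*Proof* By Lemma 3.1(i), every $q_i(x,z)$ vanishes. Fix $T=T_i$, put $\rho=d(z,Tz)$, $\rho'=d(x,Tx)$ and $D=d(x,Tz)$, and let $m$ be the midpoint of $[x,Tz]$. By Lemma 2.2(ii),
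$$
\begin{aligned}
d^2(z,Tx)&\le2d^2(z,m)+2d^2(m,Tx)\\
&\le\big(\ell^2+\rho^2-\tfrac12D^2\big)+\big(\rho'^2+d^2(Tx,Tz)-\tfrac12D^2\big)\\
&\le2\ell^2+\rho^2+\rho'^2-D^2.
\end{aligned}
$$
Since $q_i(x,z)=0$, equality holds throughout. Thus $d(Tx,Tz)=\ell$ and $d(z,m)=d(m,Tx)$, whence $\rho=\rho'$. The six distances between $z,x,Tx,Tz$ are therefore those of a possibly degenerate Euclidean parallelogram.

Suppose that it is nondegenerate, and let $c:[0,1]\to X$ be the geodesic from $x$ to $Tz$. The function $d^2(z,c(s))-s^2D^2$ is convex, and its midpoint inequality is an equality. So it is affine. By Lemma 2.2(iv), $\angle_x(z,Tz)$ equals its comparison angle. Lemma 2.5 then produces a flat triangle, a contradiction.

Hence $z,x,Tz,Tx$ have the same mutual distances as real numbers $0,\ell,a_i,\ell+a_i$. They lie on the geodesic $\gamma_i$ joining the two extreme points. Since $T$ is nonexpansive and $d(Tz,Tx)=\ell$, it maps $[z,x]$ isometrically onto $[Tz,Tx]$. Finally, $0=G(z,x)=2\ell\sum_iw_ia_i$. □

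**Lemma 3.7** *Let $X$ be proper and of dimension at most two. Let $\Pi\subset X$ be a Euclidean rectangle with a side $\sigma=[a_-,a_+]$. Let $m$ and $p$ be the midpoints of $\sigma$ and of the opposite side. Suppose that $C$ is closed and convex, $\sigma\subset C$ and $C\cap[m,p]=\{m\}$. Then, for $q\in C\setminus\{m\}$,*

(i) $\angle_m(p,q)\ge\pi/2$;

(ii) $\angle_m(p,q)=\pi$ *if* $\angle_m(q,a_-)=\angle_m(q,a_+)=\pi/2$.

*Proof* Convexity gives $C\cap\Pi=\sigma$. Suppose that the conclusion fails. Put $\chi=0$ if (i) fails and $\chi=1$ otherwise, and consider the convex functions
$$F_\pm=d(\cdot,p)+\chi\,d(\cdot,q)+\eta\,d(\cdot,a_\pm),\qquad\eta>0.$$
Write $\varphi=\angle_m(p,q)$. By Lemma 2.2(iv), the derivatives of $F_\pm$ at $m$ towards $p$, $q$ and $a_\pm$ are
$$-1-\chi\cos\varphi,\qquad-\cos\varphi-\chi-\eta\cos\angle_m(q,a_\pm),\qquad-\eta.$$
For small $\eta$ they are all negative. Hence there are points $p'\in(m,p]$, $q'\in(m,q]$ and $a'_\pm\in(m,a_\pm]$, and closed sublevel sets $D_\pm$ of $F_\pm$, such that $D_\pm$ contains $p',q',a'_\pm$ but not $m$.

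Every three of the sets $C,\Pi,D_+,D_-$ meet, since
$$a'_\pm\in C\cap\Pi\cap D_\pm,\qquad p'\in\Pi\cap D_+\cap D_-,\qquad q'\in C\cap D_+\cap D_-.$$
By Lemma 2.6, $\sigma\cap D_+\cap D_-\ne\emptyset$. This is impossible, because the intervals $\sigma\cap D_+$ and $\sigma\cap D_-$ lie on opposite sides of $m$. □

We now turn to convergence.

**Theorem 3.8** *Suppose that $\Gamma\ne\emptyset$, (C) holds and every point of $\Gamma$ is stable. Then (P1), (P2) and (P3) hold. The point in (P1) is $\lim_{t\to\infty}x(t)$.*

*Proof* Fix $z_0\in\Gamma$. We repeatedly use that $U_\varepsilon K\subset K$ implies $d(U_\varepsilon y,K)\le d(y,K)$.

**Step 1** We prove (P1). Stability and Lemma 2.4 give fixed points for small $\varepsilon$. By (3.2), $x(t)$ is bounded and $G(x(t_j),z_0)\to0$ for some $t_j\to\infty$. By (C), we may assume that $x(t_j)\to z\in\Gamma$.

Given $\delta>0$, choose an invariant set $K$ within distance $\delta$ of $z$, and choose $t$ with $d(x(t),z)<\delta$. For small $\varepsilon$ we have $d(U_\varepsilon^{\lfloor t/\varepsilon\rfloor}x,K)\le2\delta$. Consequently,
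$$d(U_\varepsilon^nx,z)\le3\delta\qquad\forall n\ge\lfloor t/\varepsilon\rfloor.$$
This proves (P1), and also that $x(s)\to z$ as $s\to\infty$.

**Step 2** We prove (P2). Stability of $z_0$ shows that $\{x_n\}$ is bounded. By (3.1),
$$d^2(x_{n+1},z_0)\le d^2(x_n,z_0)-\varepsilon_n\big(G(x_n,z_0)-M\varepsilon_n\big).$$
Hence $\liminf G(x_n,z_0)=0$, and a subsequence converges to some $z\in\Gamma$. If $K$ is an invariant set within distance $\delta$ of $z$, then $d(x_n,K)$ is eventually nonincreasing. So $\limsup d(x_n,z)\le2\delta$ for every $\delta>0$.

**Step 3** We show that the sequence (1.5) is bounded and that $d(x_n,\Gamma)\to0$. Let $\tau<1$ be the coefficient of $h$. For $\delta\in(0,1]$, choose an invariant set $K$ within distance $\delta$ of $\bar z$. For large $n$ there is a sequence $k_n\in K$ with $k_{n+1}=U_{\varepsilon_n}k_n$. Then
$$d(x_{n+1},k_{n+1})\le\big(1-(1-\tau)\alpha_n\big)d(x_n,k_n)+\alpha_nd(h(k_n),k_{n+1}),$$
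so $\{x_n\}$ is bounded. Put $z_n=P_\Gamma x_n$. Since $\alpha_n=o(\varepsilon_n)$, (3.1) gives
$$d^2(x_{n+1},\Gamma)\le d^2(x_n,\Gamma)-\varepsilon_n\big(G(x_n,z_n)-o(1)\big). \tag{3.3}$$

As $G$ vanishes on $\Gamma\times\Gamma$, (C) makes $\{z_n\}$ relatively compact. A second use of (C) shows that, for each $r>0$, $G(x_n,z_n)$ has a positive lower bound over the indices with $d(x_n,\Gamma)\ge r$. By (3.3), at all large indices of this kind $d^2(x_n,\Gamma)$ decreases by at least a fixed multiple of $\varepsilon_n$. Since $\sum\varepsilon_n=\infty$ and $d(x_{n+1},x_n)\to0$, we obtain $\limsup d(x_n,\Gamma)\le r$.

**Step 4** We complete the proof of (P3). Step 3 and Lemma 2.2(v) give
$$d^2(x_n,h(\bar z))\ge d^2(\bar z,h(\bar z))+d^2(x_n,\bar z)-o(1).$$
Together with Lemma 2.2(iii) for $\bar z,x_n,h(x_n),h(\bar z)$, this yields
$$d^2(h(x_n),\bar z)-d^2(h(x_n),x_n)\le\tau^2d^2(x_n,\bar z)+o(1).$$
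Put $b_n=d^2(x_n,k_n)$. By Lemma 2.2(ii),
$$
\begin{aligned}
b_{n+1}&\le(1-\alpha_n)b_n+\alpha_n\big[d^2(h(x_n),k_{n+1})-(1-\alpha_n)d^2(h(x_n),U_{\varepsilon_n}x_n)\big]\\
&\le\big(1-(1-\tau^2)\alpha_n\big)b_n+\alpha_n\big(L\delta+o(1)\big),
\end{aligned}
$$
where $L$ is independent of $\delta$. Thus $\limsup b_n\le L\delta/(1-\tau^2)$. Since $d(k_n,\bar z)\le\delta$ and $\delta$ is arbitrary, $x_n\to\bar z$. □

**Theorem 3.9** *Let $T_1,\dots,T_N$ be nonexpansive self-mappings of an Hadamard space $X$, with $\Gamma\ne\emptyset$. Assume one of the following:*

(a) *$X$ is proper and contains no flat triangle;*

(b) *$X$ is CAT($\kappa$) for some $\kappa<0$, and the $T_i$ have no common fixed point;*

(c) *$X$ is proper and of dimension at most two, and $T_i=P_{C_i}$ for nonempty closed convex sets $C_i$.*

*Then (P1), (P2) and (P3) hold for both $R_\varepsilon$ and $S_\varepsilon$.*

*Proof* We verify the hypotheses of Theorem 3.8.

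**Step 1** We prove (C). Only case (b) needs an argument. Let $\{x_n\}$ be bounded, $z\in\Gamma$ and $G(x_n,z)\to0$. An ultrapower $X^\omega$ over a nonprincipal ultrafilter is a complete CAT($\kappa$) space [8, II.3.10], so it has no flat triangle. It contains $X$ as a closed convex subset, and the $T_i$ extend nonexpansively to it.

Let $x\in X^\omega$ be represented by $\{x_n\}$. Passing to the limit in Lemma 3.1 gives $G(x,z)=G(z,x)=0$. If $x\ne z$, apply Lemma 3.6 in $X^\omega$. The numbers $|a_i|=d(z,T_iz)$ are not all zero, so some $a_i$ is positive. Let $k$ be the least integer with $ka_i\ge d(x,z)$. Then $T_i^kz=\gamma_i(ka_i)$, and so $x\in[z,T_i^kz]\subset X$. Thus $x\in X$ in all cases, and a subsequence of $\{x_n\}$ converges to $x$.

By Lemma 3.5, we may now assume that $\Gamma$ has more than one point and that there is no common fixed point. Midpoints of nondegenerate segments of $\Gamma$ are dense in $\Gamma$. It therefore suffices to prove that the midpoint $m$ of such a segment $\sigma=[z,z']$ is stable.

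**Step 2** We treat (a) and (b). Apply Lemma 3.6 to $z,z'$, and start (2.2) at $m$. If $u_{i-1},e_i\in\sigma$, then $u_{i-1}$ and $T_ie_i$ lie on $\gamma_i$, and hence so does $u_i$. Since $d(u_i,m)\le M\varepsilon$, induction shows that all $u_i$ lie in $\sigma$ when $\varepsilon$ is small.

Their arclength coordinates are those produced on the real line by the translations $s\mapsto s+a_i$. There, both schemes are the translation by $\varepsilon\sum_iw_ia_i=0$. Thus $U_\varepsilon m=m$, and $m$ is stable.

**Step 3** In case (c), we attach rectangles to $\sigma$. By Lemma 3.2, $\sum_iw_id^2(\cdot,C_i)$ is constant on $\sigma$. Each $d(\cdot,C_i)$ is convex, so strict convexity of the square forces it to have a constant value $\rho_i$ on $\sigma$. The set $\Lambda=\{i:\rho_i>0\}$ is nonempty.

Let $i\in\Lambda$. We have $T_iz\ne T_iz'$, since otherwise $d(m,C_i)<\rho_i$. The points of $\sigma$ nearest to $T_iz$ and $T_iz'$ are $z$ and $z'$. By Lemma 2.2(v), all four angles of the quadrilateral $z,z',T_iz',T_iz$ are at least $\pi/2$. So it spans a rectangle $\Pi_i$. The midpoint $p_i$ of the side opposite to $\sigma$ lies in $C_i$ at distance $\rho_i$ from $m$, so $p_i=T_im$.

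For $i\in\Lambda$, Lemma 3.7 gives the following alternatives.

- Let $j\in\Lambda$ and take $C=\Pi_j$. If an initial segment of $[m,p_i]$ lies in $\Pi_j$, then it is perpendicular to $\sigma$ and so lies in $[m,p_j]$. Otherwise $m\in[p_i,p_j]$.
- Let $j\notin\Lambda$ and take $C=C_j$. Either an initial segment of $[m,p_i]$ lies in $C_j$, or $T_j$ maps all of $[m,p_i]$ to $m$.

**Step 4** We construct invariant sets in case (c). Take $r>0$ smaller than all $\rho_i$ with $i\in\Lambda$, and smaller than the lengths of the initial segments above. For $0<\delta\le r$, put
$$K_\delta=\bigcup_{i\in\Lambda}\{u\in[m,p_i]:d(u,m)\le\delta\}.$$
Any two of these segments coincide or together form a geodesic. Hence $K_\delta$ is compact and convex.

Let $u\in K_r$. If $j\notin\Lambda$, then $T_ju\in\{u,m\}$. If $j\in\Lambda$, then $u\in[m,p_j]$ or $m\in[u,p_j]$, and Lemma 2.2(v) gives $T_ju=p_j$. Consequently, for $u,e\in K_r$ and any $j$, every point of $[u,T_je]$ within distance $r$ of $m$ belongs to $K_r$.

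Fix $\delta<r$. It follows from (2.2) and Lemma 3.1(iii) that $U_\varepsilon K_\delta\subset K_r$ for small $\varepsilon$. Choose $j\in\Lambda$. Since $T_j$ is constant on $K_r$, Lemma 3.1 gives $G(x,m)\ge w_jd^2(x,m)$ there. For $x\in K_\delta$ and small $\varepsilon$,
$$d^2(U_\varepsilon x,m)\le(1-\varepsilon w_j)\delta^2+M\varepsilon^2\le\delta^2.$$
Thus $U_\varepsilon K_\delta\subset K_\delta$, and $m$ is stable. □

The next lemma will be used for all our counterexamples. Write $s_k=(-1)^k$.

**Lemma 3.10** *Let $Q=D\times[-1,1]$, where $D$ is a compact Hadamard space. Let $T_i:Q\to Q$ be nonexpansive, with $T_1(y,s)=(c_1,s)$ for some $c_1\in D$. Suppose that $\varepsilon^{(k)}\downarrow0$ and that $p_k=(y_k,s_k)$ is the unique fixed point of $U_{\varepsilon^{(k)}}$ in $\{y_k\}\times[-1,1]$. Then $\Gamma\neq\emptyset$, and each of (P1), (P2), (P3) fails.*

*Proof* Lemma 2.4 gives $\Gamma\ne\emptyset$. Fix $k$, write $U=U_{\varepsilon^{(k)}}$, and let $x'$ be a cluster point of an orbit of $U$. Distances to $p_k$ are nonincreasing along the orbit, so $d(U^nx',p_k)$ is independent of $n$.

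By Remark 2.8, $U$ strictly decreases the distance between points with different $D$-coordinates. Hence $x'$ and $Ux'$ lie in $\{y_k\}\times[-1,1]$. They are equally far from its endpoint $p_k$, so $Ux'=x'$ and $x'=p_k$. Thus every orbit of $U$ converges to $p_k$.

Since $d(p_k,p_{k+1})\ge2$, (P1) fails. To violate (P2), use the parameters $\varepsilon^{(k)}$ in successive blocks. Make the $k$th block so long that its parameters sum to at least one and its last iterate is within $\frac12$ of $p_k$.

For (P3), let $h\equiv u\in Q$. By compactness, the fixed point of the contraction $x\mapsto\alpha u\oplus(1-\alpha)U_{\varepsilon^{(k)}}x$ tends to $p_k$ as $\alpha\to0$. Choose $0<\alpha^{(k)}\le\varepsilon^{(k)}/k$ so that it is within $\frac14$ of $p_k$. Sufficiently long blocks with parameters $(\alpha^{(k)},\varepsilon^{(k)})$ satisfy the assumptions of (P3) and give a divergent sequence. □

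**Theorem 3.11** *Let $X$ be a proper Hadamard space and $\lambda>0$. For the cyclic scheme $R_\varepsilon$, the following are equivalent.*

(i) *$X$ contains no flat triangle.*

(ii) *(P1), (P2) and (P3) hold for every finite weighted family of nonexpansive mappings with $\Gamma\ne\emptyset$.*

(iii) *They hold for every finite weighted family $T_i=J_\lambda^{A_i}$ with $\Gamma\ne\emptyset$, where the $A_i$ are monotone and satisfy the range condition.*

(iv) *For every pair $T_i=J_\lambda^{\partial f_i}$, $i=1,2$, with equal weights and $\Gamma\ne\emptyset$, at least one of the three properties holds.*

*Proof* Theorem 3.9 gives (i) ⇒ (ii), and Remark 2.7 gives (ii) ⇒ (iii) ⇒ (iv). It remains to refute (iv) when $X$ contains a flat triangle.

**Step 1** We construct two functions on $Q=[0,1]\times[-1,1]$, with $\lambda=1$. Put
$$\varepsilon^{(k)}=\frac1{k+1},\qquad r_k=\frac{\varepsilon^{(k)}}2,\qquad b_k=\frac1{3-r_k},\qquad y_k=(2-r_k)b_k.$$
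The $b_k$ are strictly decreasing, so $\eta_k=\frac14\inf_{j\ne k}(b_j-b_k)^2>0$. Let $f_1$ be the indicator function of $\{1\}\times[-1,1]$, and let
$$f_2(y,s)=\max\Big\{\tfrac12y^2,\ \sup_k\big(b_ky-\tfrac12b_k^2+\eta_k|s-s_k|\big)\Big\}.$$
This function is finite, convex and lower semicontinuous. By the choice of $\eta_k$,
$$f_2(b_k,s_k)=\tfrac12b_k^2<f_2(b_k,s)\qquad(s\ne s_k). \tag{3.4}$$
Since $f_2(y,s)\ge y^2/2$, it follows that $T_2(2b_k,s_k)=(b_k,s_k)$.

**Step 2** We verify the hypotheses of Lemma 3.10. The first step of $R_{\varepsilon^{(k)}}$ sends $(y_k,s)$ to $((1-r_k)y_k+r_k,s)=(2b_k,s)$. The second step returns to $(y_k,s)$ if and only if $T_2(2b_k,s)=(b_k,s)$.

This holds for $s=s_k$. Conversely, if it holds, then $(b_k,0)$ is a subgradient of $f_2$ on $Q$ at $(b_k,s)$. Thus $f_2(b_k,s_k)\ge f_2(b_k,s)$, and (3.4) forces $s=s_k$. By Lemma 3.10, all three properties fail.

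**Step 3** We transfer the example to $X$. A flat triangle contains a copy of $Q$ scaled by some factor $\rho>0$, and this copy is closed and convex in $X$. Transport the functions to it, multiply them by $\rho^2/\lambda$, and extend them by $+\infty$. On this copy, their resolvents and all the iterations agree with those above. □

## 4 Applications to some optimization problems

### 4.1 Application to finite family of minimization problems

Lemma 3.2 and Theorem 3.9 give the following result, in which no common minimizer is required.

**Theorem 4.1** *Let $f_1,\dots,f_N$ be proper, convex and lower semicontinuous functions on an Hadamard space $X$. Suppose that $\Phi=\sum_iw_if_i^\lambda$ attains its minimum. Assume either that $X$ is proper and has no flat triangle, or that $X$ is CAT($\kappa$) with $\kappa<0$ and the $f_i$ have no common minimizer. If $h$, $\alpha_n$ and $\varepsilon_n$ are as in (P3), then the sequence $\{x_n\}$ generated by*
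$$
\begin{cases}
y_n=(1-\varepsilon_n)x_n\oplus\varepsilon_nw_1J_\lambda^{\partial f_1}x_n\oplus\cdots\oplus\varepsilon_nw_NJ_\lambda^{\partial f_N}x_n,\\
x_{n+1}=\alpha_nh(x_n)\oplus(1-\alpha_n)y_n
\end{cases}
$$
*converges strongly to the unique point $\bar z=P_{\operatorname{argmin}\Phi}\,h(\bar z)$.*

### 4.2 Convex feasibility problem

We now let $T_i=P_{C_i}$, so that $\Gamma$ is the set of least squares solutions. The Euclidean case of the next theorem is essentially the counterexample of [11]. Our proof also covers the hyperbolic plane $\mathbb H^2$, where the sum (1.2) fails as well.

**Theorem 4.2** *Let either $Y=\mathbb R^2$ and $U_\varepsilon=R_\varepsilon$, or $Y=\mathbb H^2$ and $U_\varepsilon\in\{R_\varepsilon,S_\varepsilon\}$. There are three nonempty compact convex subsets of $Y\times[-1,1]$ for which, with equal weights, $\Gamma\neq\emptyset$ and (P1), (P2), (P3) all fail.*

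*Proof* **Step 1** We first consider a problem in $Y$. Fix $o\in Y$ and unit tangent vectors $v_1,v_2,v_3$ at $o$ with sum zero. Put $c_i=\exp_ov_i$, and let $W$ be the closed unit ball centered at $\exp_o(2v_3)$. Consider the sets $\{c_1\},\{c_2\},W$.

Since $P_Wo=c_3$, the point $o$ is a least squares solution. It is the only one, because $G(y,o)\ge\frac13d^2(y,o)$ by Lemma 3.1. By Lemmas 3.5 and 2.4 and Remark 2.8, $U_\varepsilon$ has a unique fixed point $y_\varepsilon$ for small $\varepsilon$, and $y_\varepsilon\to o$. Let $b_\varepsilon=P_We_3$ be the target of the third step of (2.2) started at $y_\varepsilon$. Then $b_\varepsilon\to c_3$, and $b_\varepsilon\in\partial W$ for small $\varepsilon$.

**Step 2** We show that $b_\varepsilon\ne c_3$ for small $\varepsilon$. Suppose that equality holds along a sequence $\varepsilon\to0$. Then $e_3$ lies on the geodesic line through $o$ and $c_3$. So does $y_\varepsilon$, since $y_\varepsilon\in[e_3,c_3]$ in both schemes.

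Use normal coordinates at $o$. The Hessian of $\frac12d^2(\cdot,c_i)$ at $o$ is $H_i=I+\mu E_i$, where $E_i$ is the orthogonal projection onto $v_i^\perp$. Here $\mu=0$ in $\mathbb R^2$ and $\mu=\coth1-1>0$ in $\mathbb H^2$. Taylor's formula gives
$$(1-t)y\oplus tc_i=y+t(v_i-H_iy)+O(t|y|^2+t^2|y|).$$
With $\eta=\varepsilon/3$ we have $t_i=\eta+r_i\eta^2+O(\eta^3)$, where $r_i=0$ for $R_\varepsilon$ and $r_i=3-i$ for $S_\varepsilon$. Since $\sum v_i=0$ and $\sum H_i=(3+\frac32\mu)I$, the fixed point equation becomes
$$\big(3+\tfrac32\mu\big)y_\varepsilon=\eta\Big(\sum_ir_iv_i-H_2v_1-H_3(v_1+v_2)\Big)+O\big((|y_\varepsilon|+\eta)^2\big). \tag{4.1}$$
As $y_\varepsilon\to0$, this implies $y_\varepsilon=O(\eta)$.

Let $\nu$ be a unit vector perpendicular to $v_3$. Then $\langle y_\varepsilon,\nu\rangle=0$ and $\langle v_2,\nu\rangle=-\langle v_1,\nu\rangle\ne0$. Moreover,
$$H_3(v_1+v_2)=-v_3,\qquad H_2v_1=v_1+\mu\big(v_1+\tfrac12v_2\big).$$
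Take the $\nu$-component of (4.1), divide by $\eta$ and pass to the limit. We obtain
$$r_1-r_2-1-\mu/2=0.$$
The left side is $-1-\mu/2$ for $R_\varepsilon$ and $-\mu/2$ for $S_\varepsilon$. It is nonzero in each case of the theorem, a contradiction.

**Step 3** We lift the problem to $Y\times[-1,1]$. Choose small $\varepsilon^{(k)}\downarrow0$ such that the points $b_k=b_{\varepsilon^{(k)}}$ are distinct and different from $c_3$, and write $y_k=y_{\varepsilon^{(k)}}$. Let $b_k^*$ be the point of $\partial W$ opposite to $b_k$.

The only point of $W$ at distance $2$ from $b_k^*$ is $b_k$. Since $b_j\to c_3\ne b_k$, there is $\eta_k>0$ such that $d(b_j,b_k^*)\le2-2\eta_k$ for all $j\ne k$. Define $C_i=\{c_i\}\times[-1,1]$ for $i=1,2$, and
$$C_3=\big\{(y,s)\in W\times[-1,1]:\ d(y,b_k^*)+\eta_k|s-s_k|\le2\ \text{ for all }k\big\}.$$
These sets are compact and convex, and
$$(b_k,s)\in C_3\iff s=s_k. \tag{4.2}$$

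Start (2.2) at $(y_k,s)$ with parameter $\varepsilon^{(k)}$. The first two steps keep the height $s$ and reproduce the steps in $Y$. Geodesics in $Y\times\mathbb R$ do not branch, so the third step returns to $(y_k,s)$ exactly when its target is $(b_k,s)$. By (4.2), this requires $s=s_k$. For $s=s_k$, the projection onto the larger set $W\times[-1,1]$ is $(b_k,s_k)\in C_3$, so this is indeed the target.

Lemma 3.10 now applies, with $D$ a large closed ball in $Y$. □

We say that a scheme has the *De Pierro property on $X$* if (P1), (P2) and (P3) hold for all weights and all finite families of nonempty closed convex sets having a least squares solution.

**Theorem 4.3** *Let $X$ be an Hadamard space with more than one point.*

(i) *If $X$ is a locally finite piecewise Euclidean complex, then $R_\varepsilon$ has the De Pierro property if and only if $\dim X\le2$.*

(ii) *If $X$ is a Riemannian symmetric space, then $R_\varepsilon$ has the De Pierro property if and only if $X$ has rank one or $X=\mathbb R^2$.*

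(iii) *If $X$ is a Riemannian symmetric space, then $S_\varepsilon$ has the De Pierro property if and only if $X$ has rank one or is Euclidean.*

*In each negative case, one family of three compact convex sets violates all of (P1), (P2) and (P3).*

*Proof* All these spaces are proper. The counterexamples of Theorem 4.2 persist under rescaling, and under isometric embedding of $D\times[-1,1]$ into an Hadamard space.

In (i), sufficiency is Theorem 3.9(c). If $\dim X\ge3$, the interior of a maximal cell of dimension at least three contains a small Euclidean $3$-ball, and Theorem 4.2 applies.

A symmetric space of rank one is a line or has negative curvature, so Theorem 3.9(a) applies to both schemes. Theorem 3.9(c) covers $\mathbb R^2$, while Theorem 4.2 excludes $R_\varepsilon$ on $\mathbb R^n$ for $n\ge3$. On any Euclidean space, $S_\varepsilon=(1-\varepsilon)I+\varepsilon B$ fixes $\Gamma$ pointwise, so Theorem 3.8 applies.

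It remains to observe that a non-Euclidean symmetric Hadamard space of rank at least two contains a totally geodesic rescaled copy of $\mathbb H^2\times\mathbb R$. We use the restricted root decomposition of its factor of noncompact type [13]. Let $\theta$ be the Cartan involution, $\alpha$ a restricted root with dual vector $H_\alpha$, and $E\ne0$ a root vector. Then $H_\alpha$ and $E-\theta E$ span a Lie triple system tangent to an hyperbolic plane.

If the noncompact factor has rank at least two, a nonzero vector in $\ker\alpha$ is orthogonal to both vectors and commutes with them. It supplies the factor $\mathbb R$. Otherwise $X$ has a nontrivial Euclidean factor, which does the same. Theorem 4.2 now excludes both schemes. □

**Remark 4.4** Both schemes fail on the space of positive definite $n\times n$ matrices with the affine invariant metric, for every $n\ge2$. Both succeed on every Hadamard surface and on every product of two proper trees. In the Euclidean plane, De Pierro's conjecture is true for any finite number of convex sets, although by Theorem 3.11 its analogue for two proximal mappings is false.

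For cyclic products of resolvents, Theorem 3.11 decides every proper Hadamard space. For projections, we do not obtain a criterion covering all proper spaces of dimension at least three that contain a flat triangle.
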